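# On the Number of Signals Determined by Third Moments in Heterogeneous Multi-Reference Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In heterogeneous multi-reference alignment, each observation is a noisy, randomly shifted copy of one of $K$ unknown signals of length $p$. A parameter count shows that the first three moments determine at most about $p/6$ signals. This count has been conjectured to be tight, but the best proved range we know of is about $\sqrt p$. We show that the threshold is $(1+o(1))\,p/6$. First, almost every mixture with $K\le (p-74)/42$ is uniquely determined by its first three moments. Second, for large $p$ the same holds up to $K\le p/6-p^{6/7}\log p$. Both results have versions for images and other finite abelian groups. The proofs resemble an idea from the theory of data augmentation: transform a sample so that it leaves the span of the others, and select among transformed samples by the highest score.

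## 1 Introduction

Multi-reference alignment (MRA) is the problem of estimating a signal from noisy copies that have been shifted by unknown amounts. It is a standard simplified model for cryo-electron microscopy. In the *heterogeneous* version, each observation comes from one of $K$ signals, and the observer is not told which. At high noise, the sample complexity is governed by the lowest order of moments that determines the signals. Generic signals need at least order three (Perry et al., 2019; Bandeira et al., 2023).

How many signals can three moments separate? There are about $p^2/6$ distinct moments and about $Kp$ unknowns. Boumal et al. (2018) noted the resulting limit of about $p/6$. Bandeira et al. (2023) conjectured that the count is exact: for $K\ge5$, a generic mixture is determined up to finitely many possibilities precisely when $p\ge 6K-5$. They checked cases with $K\le15$ by computer. The best proved range we know of is $\sqrt p$ up to logarithmic factors, for random signals (Wein, 2018).

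The difficulty is cancellation. The Jacobian of the moment map has order $Kp^2$ nonzero entries but only order $Kp$ free parameters. Its entries therefore cannot be treated as independent.

Our approach has a parallel in the study of data augmentation by Wu, Zhang, Valiant and Ré (2020). They measure the value of a linearly transformed sample by its component outside the span of the existing data. Among several transformed samples, they keep those with the highest loss. We apply loosely analogous steps to the Jacobian. The transformations are *filters*, which rescale Fourier coefficients and commute with shifts.

The first observation is that *filtering one signal enlarges the span*. Suppose that a generic new signal always has a derivative direction inside the span of the old ones. As the signal is filtered, this direction sweeps out a large space. Only many old signals can span that space, which gives a bound linear in $p$.

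The second observation is that *highest-score selection decouples the signals*. We give each signal an extreme filter, so that each moment responds only to the signals that score highest on it. A random design with deliberate ties puts almost every moment to use, which gives the constant $1/6$.

| Range of $K$ | Conclusion | Source |
|---|---|---|
| $K\le\sqrt p/\mathrm{polylog}\,p$ | efficient recovery of random signals | Wein (2018) |
| $K\le(p-74)/42$ | unique recovery | Theorem 3 |
| $K\le p/6-p^{6/7}\log p$, $p$ large | unique recovery | Theorem 5 |
| $K>p/6+2$ | infinitely many solutions | parameter count |

*Table 1: Recovery from three moments under cyclic shifts.*

**Scope.** These results settle the leading order of the threshold, for unique recovery as well as recovery up to a finite list. They do not prove the exact cutoff $p\ge6K-5$, and they do not give an efficient algorithm. Theorem 5 is asymptotic and needs very large $p$, while Theorem 3 is explicit.

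**Notations.** A multiset $m$ is identified with its vector of multiplicities. We write $x^m=\prod_a x(a)^{m(a)}$ and $\langle m,\lambda\rangle=\sum_a m(a)\lambda(a)$. A property is *generic* if it holds outside a proper algebraic subset. Logarithms are natural.

## 2 Preliminaries

Let $G$ be an abelian group of order $p$, and let $g=|\{a\in G:2a=0\}|$. Cyclic shifts have $g\le2$, and two-dimensional shifts of images have $g\le4$. We index frequencies by $G$.

A *$K$-mixture* consists of signals $s_1,\dots,s_K\in\mathbb R^G$ and positive weights $\pi_k$ that sum to one. An observation is a uniformly random shift of $s_k$, chosen with probability $\pi_k$, plus Gaussian noise of known variance. Once the noise terms are removed, the first three moments are equivalent to the numbers
$$\sum_k\pi_k\,\hat s_k(a_1)\cdots\hat s_k(a_r),\qquad r\le3,\quad a_1+\dots+a_r=0 .$$
The mixture is *identifiable* if every mixture of at most $K$ signals with the same moments equals it, up to relabeling and a shift of each signal.

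To make the moments homogeneous, put $\Omega=G\cup\{*\}$, where the new symbol $*$ counts as $0$ in sums. Let $\mathcal M$ be the set of three-element multisets of $\Omega$ with sum zero. We call them *monomials*. Set
$$x_k(*)=\pi_k^{1/3},\qquad x_k(a)=\pi_k^{1/3}\hat s_k(a).$$
The moments are then $\sum_k x_k^m$ for $m\in\mathcal M$.

By Burnside's lemma,
$$|\mathcal M|=\frac{p^2+3p+2|\{a:3a=0\}|}{6}+\frac{p+g}{2}+2\le(p+1)\Big(\frac p6+2\Big).$$
A mixture has $K(p+1)-1$ parameters, and there are $|\mathcal M|-1$ nonconstant moments. So for $K>p/6+2$, the constant rank theorem shows that almost every mixture shares its moments with infinitely many others.

**Definition 1 (Independence).** We say that *$K$ signals are independent* if, for some $x_1,\dots,x_K\in(\mathbb C\setminus\{0\})^\Omega$, the linear system
$$\sum_{k=1}^K x_k^m\langle m,\lambda_k\rangle=0\qquad(m\in\mathcal M)\tag{1}$$
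in $\lambda_1,\dots,\lambda_K\in\mathbb C^\Omega$ has only the zero solution.

System (1) describes the kernel of the Jacobian in logarithmic coordinates. If one tuple has this property, then generic tuples have it. The property also passes to fewer signals.

**Proposition 2.** *If $K+1$ signals are independent, then almost every $K$-mixture is identifiable.*

This follows from a theorem of Massarenti and Mella (2024), whose hypotheses we verify in Appendix A.1.

As an example of solving (1), fix $c\in\Omega$ and $q$ distinct monomials $\{c,b,b'\}$. Suppose that their equations involve only $q$ signals. Suppose also that the $\lambda_k$ of these signals are already known to vanish at every such $b$ and $b'$. The equations become
$$\sum_{k=1}^q x_k^m\,\lambda_k(c)=0 .\tag{2}$$
Distinct monomials are linearly independent functions, so the matrix $(x_k^m)$ is generically invertible. Hence $\lambda_k(c)=0$ for all $q$ signals. This step uses exactly one monomial per unknown. We will arrange for almost all unknowns to be eliminated in this way.

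## 3 Analyzing the Effects of Filters on the Moment Map

### 3.1 Filtering One Signal

Suppose that $K$ signals are independent and $K+1$ are not. Fix generic $x_1,\dots,x_K$ and let the last signal $y$ range over its filtered versions. By (1), the vectors $(y^m\langle m,\lambda_{K+1}(y)\rangle)_m$ all stay in the span supplied by the first $K$ signals. A lower bound on the dimension of their span is therefore a lower bound on $K$.

**Theorem 3.** *For every finite abelian group $G$ and every $1\le K\le(p-6g-62)/42$, almost every $K$-mixture is identifiable.*

The proof, in Appendix A.2, counts leading terms. It loses a constant factor because different monomials can produce the same leading term.

### 3.2 Filtering All Signals: Selection by the Highest Score

Give signal $k$ a vector $w_k\in\mathbb R^\Omega$, and call $\langle m,w_k\rangle$ its *score* on $m$. Let $\operatorname{win}(m)$ be the set of signals with the highest score on $m$.

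**Lemma 4.** *Suppose that, for some $z_1,\dots,z_K\in(\mathbb C\setminus\{0\})^\Omega$, the system*
$$\sum_{k\in\operatorname{win}(m)}z_k^m\langle m,\lambda_k\rangle=0\qquad(m\in\mathcal M)\tag{3}$$
*has only the zero solution. Then $K$ signals are independent.*

*Proof.* Put $x_k(a)=\tau^{w_k(a)}z_k(a)$, and divide equation $m$ of (1) by $\tau^{\max_k\langle m,w_k\rangle}$. As $\tau\to\infty$, the resulting matrix converges to that of (3). Full column rank is an open condition. ∎

A monomial with a single winner $k$ gives the equation $\langle m,\lambda_k\rangle=0$. A monomial on which a whole batch of signals ties gives an equation of the form (2). Our design uses both kinds.

**Theorem 5.** *There is an absolute constant $p_0$ with the following property. Let $G$ be an abelian group of order $p\ge p_0$ with $g\le p^{1/3}$. If*
$$1\le K\le \frac p6-p^{6/7}\log p,$$
*then almost every $K$-mixture is identifiable.*

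Algorithm 1 constructs the scores. Its parameters are
$$\theta=p^{-2/7},\qquad \varepsilon=p^{-1/7}\log p,\qquad \rho=\frac{40\log p}{\theta p},$$
$$T=\Big\lceil\frac{\log p}{21\theta^2}\Big\rceil,\qquad K_j=\Big\lfloor(1-5\varepsilon)\frac p2\,\theta^2e^{-3\theta^2j}\Big\rfloor .$$
The signals are indexed by pairs $(j,k)$ with $1\le j\le T$ and $1\le k\le K_j$. We call $j$ the *batch*.

> **Algorithm 1: Random scores**
>
> 1. Independently for every batch $j$ and every $b\in G\setminus\{0\}$, place $b$ in at most one of the sets below. It goes to each of $H_j,P_j^+,P_j^-$ with probability $\theta$, and to each of $V_{j,1},\dots,V_{j,K_j}$ with probability $\rho$. Let $U_j$ be the union of these sets.
> 2. Give signal $(j,k)$ the following coordinate values.
>
>    | $H_j$ | $V_{j,k}$ | $V_{j,k'}$ with $k'\ne k$ | $P_j^\pm$ | $\Omega\setminus U_j$ |
>    |---|---|---|---|---|
>    | $10$ | $8$ | $7$ | $7\pm k/(4K_j)$ | $0$ |
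>
> 3. Subtract $j/(3T)$ from every coordinate to obtain $w_{j,k}$.

**Why the constant is $1/6$.** Batch $j$ ties on monomials with two elements in $H_j$ and one outside $U_j$. Step 3 gives earlier batches priority on such monomials. A monomial has three pairs, so it remains available to batch $j$ with probability about $e^{-3\theta^2j}$. Each frequency lies in about $p/2$ monomials. Batch $j$ therefore obtains about $\frac p2\theta^2e^{-3\theta^2j}$ equations of the form (2) per frequency, and these numbers sum to about $p/6$.

The sets $V_{j,k}$ and $P_j^\pm$ serve only to eliminate the few unknowns on $U_j$. The full proof is in Appendix A.3.

## 4 Related Work

**Multi-reference alignment.** Perry et al. (2019) determined the sample complexity for one signal and treated mixtures through fifth moments. Boumal et al. (2018) fitted the first three moments numerically and saw local optimization succeed for up to about $\sqrt p$ signals. Wein (2018) proved efficient recovery in that range, up to logarithmic factors. Bandeira et al. (2023) related sample complexity to invariants, reduced recovery up to a finite list to the rank of the Jacobian, and stated the conjecture considered here. Theorems 3 and 5 show that the barrier observed near $\sqrt p$ is not caused by a failure of identifiability.

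**Secant varieties.** Definition 1 is Terracini's criterion for a toric variety to be nondefective. Lemma 4 is a form of the tropical degeneration of Draisma (2008), who assigns each monomial to a unique winner. We keep ties and resolve them through (2). The successive random batches resemble the nibble of Rödl (1985). The step from nondefectivity to uniqueness is due to Massarenti and Mella (2024).

**Data augmentation.** Wu et al. (2020) study ridge regression and do not consider orbit recovery. Their viewpoint of enlarging a span and their rule of selecting the highest loss resemble steps in our proofs. None of their theorems is used.

## 5 Conclusions and Future Work

Three moments determine a generic mixture of up to $(1-o(1))\,p/6$ shifted signals, and the constant cannot be improved.

Two questions remain. The first is the exact cutoff $p\ge6K-5$. At that length only two monomials can be spared, whereas our design leaves a vanishing fraction of them unused. The second is computational: we do not know whether polynomial-time recovery is possible for $K$ much larger than $\sqrt p$.

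---

**Organization of the Appendix.** Appendix A.1 reduces identifiability to independence. Appendices A.2 and A.3 prove independence in the two ranges and can be read separately.

## A Supplementary Materials for Sections 2 and 3

### A.1 Proof of Proposition 2

We use the following published result.

**Theorem (Massarenti and Mella, 2024).** *Let $X\subset\mathbb P^r$ be an irreducible complex variety of dimension $n$ that lies in no hyperplane, and let $h\ge1$. Assume that*

- *$(h+1)n+h\le r$;*
- *the Gauss map of $X$ is nondegenerate, that is, generically finite;*
- *the secant variety swept out by the spans of $h+1$ points of $X$ has dimension $(h+1)n+h$.*

*Then a general point of the $h$-th secant variety lies in the span of a unique set of $h$ points of $X$.*

Call $(f_m)_{m\in\mathcal M}$ a *relation* if $\sum_m f_m\,m=0$.

**Lemma 6.** *Suppose that $\mu\in\mathbb C^\Omega$ satisfies $\sum_m f_m\langle m,\mu\rangle\,m=0$ for every relation $f$. Then $\mu$ is constant.*

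*Proof.* Constant vectors satisfy the hypothesis, so we may assume $\mu(*)=0$. Apply the hypothesis to the relation
$$\{0,0,0\}+2\{*,*,*\}-3\{*,*,0\}=0 .$$
Coordinate $0$ gives $\mu(0)=0$. Next, for $a\ne0$, apply it to
$$\{0,a,-a\}+\{*,*,*\}-\{*,a,-a\}-\{*,*,0\}=0 .$$
Coordinate $0$ gives $\mu(-a)=-\mu(a)$.

Finally, let $m=\{a,b,c\}$ be a monomial in $G$, and put $\bar m=\{-a,-b,-c\}$. The relation
$$m+\bar m+\{*,*,*\}-\{*,a,-a\}-\{*,b,-b\}-\{*,c,-c\}=0$$
gives $\langle m,\mu\rangle(m-\bar m)=0$. If $m\ne\bar m$, then $\langle m,\mu\rangle=0$. If $m=\bar m$, the same holds because $\mu$ is odd. Thus $\mu$ is a homomorphism from the finite group $G$ to $(\mathbb C,+)$, and so it is zero. ∎

*Proof of Proposition 2.* Let $X$ be the closure of the image of $x\mapsto[x^m]_{m\in\mathcal M}$. It is irreducible. It lies in no hyperplane because distinct monomials are linearly independent. Independence of $K+1$ signals shows that $\dim X=p$, and it gives the first and third hypotheses with $h=K$.

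The image of the torus is a smooth open subset of $X$. The affine tangent space at $x$ consists of the vectors $(x^m\langle m,\lambda\rangle)_m$. At $x=\mathbf 1$, its annihilator is the space of relations.

The differential of the Gauss map at this point kills a direction $\mu$ exactly when $(\langle m,\mu\rangle\langle m,\lambda\rangle)_m$ is tangent for every $\lambda$. This is the hypothesis of Lemma 6. Hence $\mu$ is constant, which is the zero direction in projective space. The Gauss map is therefore nondegenerate.

Real mixtures have Zariski dense image in the $K$-th secant variety, so the theorem applies to almost every mixture. Its moments do not come from fewer than $K$ points, and they determine the points $[x_k^m]_m$. These points are linearly independent. After scaling each to have coordinate $\{*,*,*\}$ equal to one, we recover the weights and the invariants of each signal.

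It remains to recover a signal $s$ from its own invariants. Almost surely $\hat s$ has no zeros. If $s'$ has the same invariants, then $\chi=\hat s'/\hat s$ satisfies
$$\chi(a)\chi(-a)=1,\qquad \chi(a)\chi(b)\chi(-a-b)=1 .$$
So $\chi$ is a character, and $s'$ is a shift of $s$. ∎

### A.2 Proof of Theorem 3

Let $\mathcal E$ be the set of monomials with three distinct elements of $G\setminus\{0\}$. Put $\Delta=(p-3g-10)/6$, which is positive in the range of the theorem.

**Lemma 7.** *If $\Lambda\subseteq\mathbb C^{G\setminus\{0\}}$ is a subspace of dimension $r$, then at least $\Delta r$ members of $\mathcal E$ are not orthogonal to $\Lambda$.*

*Proof.* Let $\Gamma=\sum_{m\in\mathcal E}mm^\top$. Two distinct nonzero elements $a,b$ lie in exactly one member of $\mathcal E$, unless $b=-a$, $b=-2a$ or $2b=-a$. There are at most $g+2$ exceptions for each $a$.

So the diagonal entries of $\Gamma$ are at least $(p-g-4)/2$. Its off-diagonal part is $\mathbf 1\mathbf 1^\top-I-E$, where $E$ is a symmetric 0–1 matrix with row sums at most $g+2$. Hence $\Gamma\succeq3\Delta I$.

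Let $\Pi$ be the orthogonal projection onto $\Lambda$. Then $\sum_m\|\Pi m\|^2\ge3\Delta r$, and each term is at most $3$. ∎

*Proof of Theorem 3.* Restrict (1) to $m\in\mathcal E$ and $\lambda_k\in\mathbb C^{G\setminus\{0\}}$. Regard the entries of the $x_k$ as indeterminates. Suppose that the system for $q$ signals has a nonzero solution over the field of rational functions. We claim that
$$q-1\ge\frac{\Delta^2}{\Delta+p}.\tag{4}$$

Let $\Lambda$ be the smallest complex subspace whose scalar extension contains $\lambda_q$ for every solution. Permuting the signals shows that the same subspace works for every $\lambda_k$. So $r=\dim\Lambda$ is at least $1$.

Let $\mathcal E'$ consist of the members of $\mathcal E$ that are not orthogonal to $\Lambda$. By Lemma 7, its size $M$ is at least $\Delta r$. A vector space over an infinite field is not a finite union of proper subspaces. We can therefore choose a solution with $\langle m,\lambda_q\rangle\ne0$ for all $m\in\mathcal E'$.

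Put $F=\mathbb C(x_1,\dots,x_{q-1})$ and $y=x_q$. After clearing denominators, all entries of the solution lie in $F[y]$. Consider the polynomials
$$R_m=y^m\langle m,\lambda_q\rangle=-\sum_{k<q}x_k^m\langle m,\lambda_k\rangle,\qquad m\in\mathcal E'.$$
Each $\lambda_k$ has $r$ coordinates in a basis of $\Lambda$. By the right-hand side, the $R_m$ span a space of dimension at most $(q-1)r$ over $F$.

Fix a monomial order on $F[y]$. The polynomials $\langle m,\lambda_q\rangle$ lie in a space of dimension at most $r$, so they have at most $r$ distinct leading exponents $\gamma_i$. The leading exponent of $R_m$ has the form $m+\gamma_{i(m)}$.

Suppose that $m\ne m'$ give the same leading exponent. Then $i(m)\ne i(m')$, and these two indices determine $m-m'$. Distinct members of $\mathcal E$ share at most one element, so the positive part of $m-m'$ contains at least two elements of $m$. These determine $m$, and hence $m'$. There are thus fewer than $r^2$ ordered colliding pairs.

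By Cauchy–Schwarz, the number of distinct leading exponents is at least
$$\frac{M^2}{M+r^2}\ge\frac{\Delta^2r}{\Delta+r}\ge\frac{\Delta^2r}{\Delta+p}.$$
Polynomials with distinct leading exponents are linearly independent. This proves (4).

Since $\Delta+p\le7p/6$,
$$\frac{\Delta^2}{\Delta+p}\ge\frac{(p-3g-10)^2}{42p}\ge\frac{p-6g-20}{42}\ge K+1 .$$
So for $K+1$ generic signals, system (1) forces every $\lambda_k$ to vanish on $G\setminus\{0\}$.

For each $c\in\{0,*\}$, there are at least $(p-1)/2\ge K+1$ monomials $\{c,a,-a\}$ with $a\in G\setminus\{0\}$. By (2), they force $\lambda_k(c)=0$. Thus $K+1$ signals are independent, and Proposition 2 applies. ∎

### A.3 Proof of Theorem 5

All estimates below are uniform over groups with $g\le p^{1/3}$, as $p\to\infty$.

For $c\in\Omega$, let $\operatorname{St}(c)$ be the set of pairs $\{b,b'\}$ of distinct elements of $G\setminus\{0,c\}$ with $b+b'+c=0$. These pairs are disjoint, and there are $p/2-O(p^{1/3})$ of them. Each pair stands for the monomial $\{c,b,b'\}$.

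Call a monomial, or its pair, *$j$-clear* if the monomial is not contained in $U_i$ for any $i\ne j$. This property depends only on the batches other than $j$.

**Lemma 8.** *With probability $1-o(1)$, the following hold for all batches $j$.*

(a) *For each $c\in\Omega\setminus U_j$, at least $K_j$ pairs of $\operatorname{St}(c)$ lie in $H_j$, are $j$-clear, and give a monomial with at most one element in $H_i$ for every $i<j$.*

(b) *For each $c\in G\setminus\{0\}$, each $k\le K_j$ and each $Y\in\{H_j,P_j^+,P_j^-\}$, some $j$-clear pair of $\operatorname{St}(c)$ has one element in $V_{j,k}$ and the other in $Y$.*

(c) *For each $c\in G\setminus\{0\}$, the number of pairs of $\operatorname{St}(c)$ that lie in $H_j$ is $(1+o(1))\theta^2p/2$. Only $o(\theta^2p)$ of them are not $j$-clear. Only $o(\theta p)$ pairs of $\operatorname{St}(c)$ meet $H_j$ and are not $j$-clear.*

(d) *$|H_j|=(1+o(1))\theta p$, and $\big|\sum_{h\in H_j}\chi(h)\big|=O(\sqrt{p\log p})$ for every nontrivial character $\chi$.*

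*Proof.* An element lies in a given $U_i$ with probability at most $u=3\theta+20\theta\log p$. Call $c$ *typical* if
$$|\{i<j:c\in H_i\}|\le\theta j+\theta^{-1/2}\log p\ \text{ for all } j,\qquad |\{i:c\in U_i\}|\le2uT .$$
We have $\theta T=(1+o(1))\log p/(21\theta)$. By Bernstein's inequality, each of these bounds fails with probability at most $p^{-10}$. So all $c$ are typical with probability $1-o(1)$.

Fix $c$, and condition on typical memberships of $c$ in all batches. The pairs of $\operatorname{St}(c)$ then behave independently. A pair fails to be $j$-clear with probability at most
$$\delta=2uT\cdot u^2=O(\theta\log^4p),$$
independently of its memberships in batch $j$.

For (a), a batch $i\ne j$ disqualifies a given pair with probability at most
$$q_i=\mathbf 1_{i<j}\big(\theta^2+2\theta\,\mathbf 1_{c\in H_i}\big)+u^2\,\mathbf 1_{c\in U_i}.$$
Typicality gives $\sum_iq_i\le3\theta^2j+2\varepsilon+\delta$. Also $\max_iq_i=O(\theta)$, so $\sum_iq_i^2=O(\theta\log p)$. Both $\delta$ and $\theta\log p$ are $o(\varepsilon)$. Hence
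$$\prod_{i\ne j}(1-q_i)\ge(1-3\varepsilon)e^{-3\theta^2j}.$$
The expected number of qualifying pairs is therefore at least
$$\nu_j=(1-4\varepsilon)\frac p2\,\theta^2e^{-3\theta^2j}=\Omega(p^{2/7}).$$
Since $K_j\le(1-\varepsilon)\nu_j$, the Chernoff bound gives failure probability at most $\exp(-\varepsilon^2\nu_j/2)=\exp(-\Omega(\log^2p))$.

For (b), each pair qualifies with probability at least $2\rho\theta(1-\delta)$. So none qualifies with probability at most $p^{-40+o(1)}$.

For (c), the three counts have means $(1+o(1))\theta^2p/2$, $O(\delta\theta^2p)$ and $O(\delta\theta p)$. Since $\theta^2p=p^{3/7}$, Chernoff bounds give the claims with superpolynomially small failure probability.

Part (d) follows from the Chernoff and Hoeffding bounds, because each nontrivial character sum has mean $-\theta$. A union bound over $O(p^2)$ events completes the proof. ∎

The next lemma shows that a few random reflections $h\mapsto-c-h$ give enough equations to determine a function on $H_j$ up to a constant. Each reflection adds a definite share of the directions that are still missing.

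**Lemma 9.** *With probability $1-o(1)$, the following holds for every signal $(j,k)$. Suppose that $\lambda\in\mathbb C^\Omega$ satisfies*
$$\lambda(c)+\lambda(h)+\lambda(h')=0$$
*for all $c\in V_{j,k}$ and all $j$-clear pairs $\{h,h'\}\in\operatorname{St}(c)$ inside $H_j$. Then, for some $\alpha$, we have $\lambda=\alpha$ on $H_j$ and $\lambda=-2\alpha$ on $V_{j,k}$.*

*Proof.* Condition on $H=H_j$ and on all other batches. Parts (c) and (d) of Lemma 8 for batch $j$ depend only on this information, and we assume that they hold.

Put $C=G\setminus(H\cup\{0\})$. For $c\in C$, let $E_c$ be the set of $j$-clear pairs of $\operatorname{St}(c)$ inside $H$. Then $|E_c|\ge\theta^2p/3$.

The equations are real, so it suffices to treat real $\lambda$. For a function $\lambda$ on $H$ and a pair $e=\{h,h'\}$, write $\lambda(e)=\lambda(h)+\lambda(h')$. Define
$$S_c=\sum_{e\in E_c}\lambda(e),\qquad Q_c(\lambda)=\sum_{e\in E_c}\lambda(e)^2-\frac{S_c^2}{|E_c|}.$$
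Then $0\le Q_c(\lambda)\le2\|\lambda\|^2$, and $Q_c$ is unchanged when a constant is added to $\lambda$. It vanishes exactly when $\lambda(e)$ is constant on $E_c$. We claim that
$$\sum_{c\in C}Q_c(\lambda)\ge\frac{\theta p}{2}\|\lambda\|^2\qquad\text{whenever }\sum_{h\in H}\lambda(h)=0.\tag{5}$$

*The first term.* Fix $h\in H$. If a pair $\{h,h'\}\subseteq H$ lies in no $E_c$, then $\{h',-h-h'\}$ either is not in $\operatorname{St}(h)$, or lies inside $H$, or is not $j$-clear. The first case covers $O(p^{1/3})$ values of $h'$. By Lemma 8(c), the other two cover $o(\theta p)$ values.

The sum of $\lambda(e)^2$ over all pairs in $H$ is $(|H|-2)\|\lambda\|^2$. The missing pairs contribute $o(\theta p)\|\lambda\|^2$. Therefore
$$\sum_{c\in C}\sum_{e\in E_c}\lambda(e)^2\ge(1-o(1))\theta p\,\|\lambda\|^2 .$$

*The second term.* Extend $\lambda$ by zero to $G$. Then
$$S_c=(\lambda*\mathbf 1_H)(-c)-(D\lambda)(c).$$
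Here $D$ is the 0–1 matrix on $C\times H$ with $D(c,h)=1$ when $-c-h\in H$ and $\{h,-c-h\}\notin E_c$.

By Lemma 8(c), the row sums of $D$ are at most $g+o(\theta^2p)=o(\theta^2p)$. By the count for the first term, its column sums are $o(\theta p)$. So $\|D\|^2=o(\theta^3p^2)$.

Because $\lambda$ has mean zero, Parseval's identity and Lemma 8(d) give
$$\|\lambda*\mathbf 1_H\|^2=O(p\log p)\|\lambda\|^2 .$$
This is also $o(\theta^3p^2)\|\lambda\|^2$, since $\theta^3p^2=p^{8/7}$. Hence $\sum_cS_c^2/|E_c|=o(\theta p)\|\lambda\|^2$, which proves (5).

*Sampling the reflections.* The set $V_{j,k}$ contains each $c\in C$ independently with probability $\rho/(1-\theta)$. We can generate it as the set of values in a Poisson number of uniform draws from $C$. The mean number of draws is at least $\rho p/2$.

Let $\Lambda$ be the space of mean-zero functions on which all forms drawn so far vanish. A new draw $c$ lowers its dimension by
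$$\operatorname{rank}(Q_c|_\Lambda)\ge\tfrac12\operatorname{tr}(Q_c|_\Lambda).$$
By (5), the expected decrease is at least $(\theta/4)\dim\Lambda$. So the expected final dimension is at most
$$p\exp(-\theta\rho p/8)=p^{-4}.$$

There are at most $p$ signals. With probability $1-o(1)$, the final space is zero for all of them. The equations then force $\lambda$ to be a constant $\alpha$ on $H_j$. Each $E_c$ is nonempty, so $\lambda(c)=-2\alpha$ for $c\in V_{j,k}$. ∎

With these two lemmas, we can solve system (3).

*Proof of Theorem 5.* Fix an outcome of Algorithm 1 that satisfies Lemmas 8 and 9. Take generic $z$, and let $(\lambda_{j,k})$ solve (3). Fix a batch $j$.

Define the *raw score* to be the score before step 3. The true score in batch $i$ is the raw score minus $i/T\in(0,1]$.

On a $j$-clear monomial, a signal in another batch $i$ has raw score at most $20$. Its raw score is at most $18$ unless the monomial has two elements in $H_i$. In particular, if some signal of batch $j$ has raw score at least $21$ on a $j$-clear monomial, then all winners belong to batch $j$. Every monomial used below is $j$-clear.

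*Step 1: the sets $H_j$ and $V_{j,k}$.* On the monomials of Lemma 9, signal $(j,k)$ has raw score $28$ and the rest of its batch has $27$. It is the only winner. Hence $\lambda_{j,k}=\alpha$ on $H_j$ and $\lambda_{j,k}=-2\alpha$ on $V_{j,k}$.

By Lemma 8(b), $V_{j,k}$ is nonempty, and some monomial has two elements in $V_{j,k}$ and one in $H_j$. Signal $(j,k)$ wins it by $26$ to $24$. This gives $-3\alpha=0$. So $\lambda_{j,k}$ vanishes on $H_j\cup V_{j,k}$.

*Step 2: the sets $P_j^\pm$.* For $c\in P_j^\pm$, Lemma 8(b) gives a monomial $\{c,v,h\}$ with $v\in V_{j,k}$ and $h\in H_j$. Signal $(j,k)$ has raw score at least $24.75$, and the rest of its batch has at most $24.25$. Thus $\lambda_{j,k}(c)=0$.

*Step 3: the sets $V_{j,k'}$ with $k'\ne k$.* Let $\sigma$ be the sign of $k-k'$. For $c\in V_{j,k'}$, Lemma 8(b) gives a monomial $\{c,v,b\}$ with $v\in V_{j,k}$ and $b\in P_j^\sigma$. The raw scores of $(j,k)$ and $(j,k')$ are, respectively,
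$$22+\frac{\sigma k}{4K_j}\ >\ 22+\frac{\sigma k'}{4K_j}\ \ge\ 21.75 .$$
The rest of the batch has at most $21.25$. So $(j,k)$ is the only winner, and $\lambda_{j,k}(c)=0$. Every $\lambda_{j,k}$ now vanishes on $U_j$.

*Step 4: all other coordinates.* Let $c\in\Omega\setminus U_j$, and take $K_j$ monomials from Lemma 8(a). On each of them, every signal in batch $j$ has true score $20-j/T\ge19$. An earlier batch has raw score at most $18$. A later batch $i$ has true score at most $20-i/T<20-j/T$.

So the winners are exactly the $K_j$ signals of batch $j$. The equations have the form (2), and they give $\lambda_{j,k}(c)=0$ for all $k$.

Thus (3) has only the zero solution. By Lemma 4, $\sum_jK_j$ signals are independent.

It remains to count them. Since $e^{-3\theta^2T}\le p^{-1/7}$,
$$\sum_{j=1}^T\theta^2e^{-3\theta^2j}=\frac13-O(p^{-1/7}).$$
Therefore, for large $p$,
$$\sum_{j=1}^TK_j\ \ge\ \frac p6-\frac56\,p^{6/7}\log p-O(p^{6/7})-T\ \ge\ \frac p6-p^{6/7}\log p+1 .$$
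So $K+1$ signals are independent, and Proposition 2 completes the proof. ∎
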